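# How Much Pointwise Redundancy Can Partial Knowledge Save Over Large Alphabets?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partial knowledge of a memoryless source lowers the minimax pointwise redundancy of universal coding. We ask how large the saving can be when the knowledge is arbitrary but must fit in $b$ nats. For length $n$ and alphabet size $m$, we prove lower and upper bounds that agree to within $o(\min\{m,n\})$ in three regimes. When $\ln n=o(m)$ and $m=o(n)$, the trade-off has a closed form. When $m$ and $b$ are proportional to $n$, it has a single-letter characterization. When $n=o(m)$, and $b=o(m)$ is polynomially bounded in $n$, it is an explicit curve with a phase transition: to first order, each of the first $(3-e)n$ nats of knowledge saves one nat, and every further nat saves less. A transition also occurs for each fixed ratio $m/n$. The lower bounds are isoperimetric inequalities for Shtarkov sums.**

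***Index Terms*—Isoperimetric inequalities, large alphabet, memoryless sources, minimax pointwise redundancy, side information, tree generating functions.**

## I. Introduction

Over a large alphabet, the cost of not knowing the source can be comparable to the length of the data, so any prior knowledge is worth using. This paper determines how much a limited amount of it can achieve.

Let $\mathcal M_0$ be the family of memoryless models over $\mathcal A=\{1,\dots,m\}$. We use natural logarithms and ignore integer length constraints. By Shtarkov's theorem [14], the minimax pointwise redundancy of $\mathcal S\subseteq\mathcal M_0$ is

$$R_n^*(\mathcal S)=\ln D_n(\mathcal S),\qquad D_n(\mathcal S)=\sum_{x\in\mathcal A^n}\sup_{P\in\mathcal S}P(x).$$

Szpankowski and Weinberger [15], sharpening work of Orlitsky and Santhanam [12], found precise asymptotics of $d_{n,m}:=R_n^*(\mathcal M_0)$ for growing $m$. They then proposed constrained families as a bridge between coding for a known source and universal coding, and analyzed the family in which some symbol probabilities are given.

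Fixing probabilities is only one way to constrain a model. To see how far this approach can go, we allow every kind of constraint and charge only for its description. An adviser who knows $P$ sends one of at most $e^b$ messages to both encoder and decoder. Each message names a family containing $P$. The best redundancy that can then be guaranteed is

$$d_{n,m}(b):=\inf\Big\{\max_j R_n^*(\mathcal S_j):\ \mathcal M_0=\bigcup_{1\le j\le e^b}\mathcal S_j\Big\}. \tag{1}$$

Thus $b=0$ is universal coding, and $b\to\infty$ is coding for a known source. Since $D_n$ is subadditive under unions,

$$d_{n,m}(b)\ge d_{n,m}-b. \tag{2}$$

An adviser who saw the data could essentially attain (2) by sending part of the codeword. Our adviser sees only the model, and the guarantee must hold for all sequences.

Theorem 1 evaluates (1) in the three regimes of [15], under the growth conditions listed in the abstract. Theorem 2 describes when (2) is tight. For $n=o(m)$ and $b\sim xn$, it is tight up to $o(n)$ exactly when $x\le3-e$.

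Section II collects the tools. Section III states and discusses the results, and Section IV proves them.

## II. Background

Write $\mathrm{Po}(k;\lambda)=e^{-\lambda}\lambda^k/k!$. The tree-like generating function used in [15] is

$$\beta(z)=\sum_{k\ge0}\mathrm{Po}(k;k)z^k=1+\frac ze+O(z^2),\qquad |z|<1.$$

Let $z_t\in(0,1)$ solve $z\beta'(z)/\beta(z)=t$. From [15, Theorem 1] and its proof,

$$d_{n,m}=\begin{cases}\frac m2\ln\frac nm+\frac m2+o(m), & \ln n=o(m),\ m=o(n),\\[2pt] m[\ln\beta(z_t)-t\ln z_t]+o(m), & n/m\to t\in(0,\infty),\\[2pt] n\ln\frac mn+o(n), & n=o(m).\end{cases} \tag{3}$$

For a count vector $\mathbf k$ with sum $|\mathbf k|$, let $P[\mathbf k]$ denote its multinomial probability. As in [1], [17], we use Poisson sampling:

$$\prod_i\mathrm{Po}(k_i;cP_i)=\mathrm{Po}(|\mathbf k|;c)\,P[\mathbf k],\qquad \mathrm{Po}(n;n)\ge\frac1{e\sqrt n}. \tag{4}$$

*Lemma 1:* For nonempty $\mathcal S$, we have $D_j(\mathcal S)\le D_{j+1}(\mathcal S)\le\frac{j+m}{j+1}D_j(\mathcal S)$. Consequently, for $h\ge0$,

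$$\sum_{|\mathbf k|\le n+h}\ \sup_{P\in\mathcal S,\,c>0}\ \prod_i\mathrm{Po}(k_i;cP_i)\le(n+h+1)e^{mh/n}D_n(\mathcal S). \tag{5}$$

*Proof:* Monotonicity follows by moving the sum over the last symbol inside the supremum. Put $f(\mathbf k)=\sup_{P\in\mathcal S}P[\mathbf k]$, and let $\mathbf 1_i$ be the $i$th unit vector. If $|\mathbf k|=j+1$, $P\in\mathcal S$ and $P[\mathbf k]>0$, then Cauchy–Schwarz gives

$$\sum_{i:k_i>0}k_if(\mathbf k-\mathbf 1_i)\ge P[\mathbf k]\sum_{i:k_i>0}\frac{k_i^2}{(j+1)P_i}\ge(j+1)P[\mathbf k].$$

Take the supremum over $P$ and sum over $\mathbf k$. The left side becomes $(j+m)D_j(\mathcal S)$. Finally, (5) follows from (4). □

*Lemma 2:*

a) For $b,c\ge0$, any collection of at most $e^{b+c}$ families can be merged into at most $e^b$ families, raising the largest redundancy by at most $c+\ln3$.

b) Suppose every $P$ satisfies $P\le(1+\epsilon)P'$ coordinatewise for some $P'\in\mathcal N\subseteq\mathcal M_0$. Then a cover of $\mathcal N$ yields a cover of $\mathcal M_0$ of the same size, at an extra redundancy of at most $\epsilon n$. For $\epsilon=1/n$ there is such a set $\mathcal N_0$ with $\ln|\mathcal N_0|=O(m\ln(nm))$.

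c) If a random set contains each point of a finite set $X$ with probability at least $p$, then some $1+\lfloor p^{-1}\ln|X|\rfloor$ of its realizations cover $X$.

d) For $m'\le m$, we have $d_{n,m}(b)\le d_{n,m'}(b)+n\ln\lceil m/m'\rceil$.

*Proof:* For a), form $\lfloor e^b\rfloor$ unions of at most $3e^c$ families each. For b), give $P$ the message of $P'$, and let $\mathcal N_0$ consist of the distributions with denominator $(n+1)m$. Part c) is the union bound. For d), split $\mathcal A$ into $m'$ nearly equal groups and give advice on the induced distribution of the groups. □

Closing a family does not change $D_n$, so in the lower bounds we take all families closed.

## III. Main Results

### A. The Trade-Off

We need one function for each regime. For $\rho>0$, let

$$\eta=\frac{\sqrt{\rho^2+4}-\rho}2,\qquad g(\rho)=\ln\frac1\eta+\frac{1-\eta^2}2. \tag{6}$$

Note that $0<\eta<1$ and $\eta(\rho+\eta)=1$.

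For $t>0$ and $r\ge0$, let

$$\Phi(t,r)=\sup_{\Lambda:\,\mathbf E\Lambda=t}\ \inf_{U:\,I(\Lambda;U)\le r}V(\Lambda,U), \tag{7}$$

$$V(\Lambda,U)=\sup_{K:\,\mathbf EK\le t}\big\{H(K|U)+\mathbf E\ln\mathrm{Po}(K;\Lambda)\big\}.$$

Here all three variables take finitely many values, $\Lambda$ is positive, and $K$ is a nonnegative integer coupled arbitrarily with $(\Lambda,U)$.

For $0<s\le1$ and $x\ge0$, let

$$\kappa(s)=1-s+se^{-1/s},\qquad L(s)=1+\ln\big(s\kappa(s)\big),\qquad \psi(x)=\max_{0<s\le1}\{L(s)-sx\}. \tag{8}$$

*Theorem 1:* Let $n\to\infty$, with $m$ and $b\ge0$ depending on $n$.

i) If $m=o(n)$ and $\ln n=o(m)$, then

$$d_{n,m}(b)=m\,g(\rho)+o(m),\qquad \rho:=\sqrt{n/m}\;e^{-b/m}.$$

ii) If $n/m\to t\in(0,\infty)$ and $b/m\to r<\infty$, then

$$d_{n,m}(b)=m\,\Phi(t,r)+o(m).$$

iii) If $n=o(m)$, $b=o(m)$, and $b$ is bounded by a polynomial in $n$, then

$$d_{n,m}(b)=n\ln\frac mn+n\,\psi\Big(\frac bn\Big)+o(n).$$

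### B. Discussion of Theorem 1

*Significance:* The lower bounds apply to every way of choosing constrained families, with no convexity or symmetry assumption. In Case i), advice as long as the whole redundancy, $b=d_{n,m}$, still leaves about $0.52m$ nats. In Case iii), $n$ nats of advice save about $0.76n$, and $10n$ nats save about $2.40n$.

Taking $s=1/x$ in (8) for one direction, and using $\kappa\le1$ for the other, gives

$$\psi(x)=-\ln x+O(1/x),\qquad x\to\infty. \tag{9}$$

So when $n=o(b)$ in Case iii), the familiar term $n\ln(m/n)$ becomes $n\ln(m/b)$.

*Related Work:* The closest work is [15], which treats $b=0$, with finer error terms than ours, and one constrained family. Other prescribed constraints include envelopes [1], [5] and polytopes [9]. Inequality (2) is standard (see, e.g., [1]), and it is the first step in metric entropy bounds on regret [6]. Collections of codes have been studied as quantizers of a source class [7], and Tang [16] covers the simplex by divergence balls around memoryless centers. In (1), the codes are arbitrary and the criterion is pointwise. Side information from a correlated source is considered in [4], and coded side information about the data in [13]. We know of no earlier evaluation of (1) in these regimes beyond what (2) and (3) imply.

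*Methods:* Case i) reduces to Gaussian geometry, where Mourtada [11] relates minimax regret to the Wills functional. Case ii) adapts the inherently typical subsets of Ahlswede, Yang and Zhang [2], and (7) has the form of the asymptotic isoperimetric formula of [3]. Case iii) uses a weighted inequality of Loomis–Whitney type [10]. The matching codes are random reweightings of the tilted distribution $z^k\mathrm{Po}(k;k)/\beta(z)$ studied by Yang and Barron [17].

### C. When Knowledge Has Full Value

Define the wasted part of the advice by

$$\Delta:=d_{n,m}(b)-(d_{n,m}-b)\ge0.$$

*Theorem 2:*

i) Under the assumptions of Theorem 1(i),
$$\Delta=m\big[-\ln(1-\eta^2)-\eta^2/2\big]+o(m).$$
Hence $\Delta=o(m)$ if and only if $(d_{n,m}-b)/m\to\infty$.

ii) For each $t>0$ there is a threshold $r_c(t)$ with $0<r_c(t)<\Phi(t,0)$ such that, under the assumptions of Theorem 1(ii), $\Delta=o(m)$ if and only if $r\le r_c(t)$.

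iii) If $n=o(m)$ and $b/n\to x<\infty$, then $\Delta=o(n)$ if and only if
$$x\le3-e=0.2817\ldots$$

### D. Discussion of Theorem 2

In Case i), all but a vanishing fraction of the redundancy can be traded for advice at par. In Case iii), only a vanishing fraction can, namely $(3-e)n$ out of $n\ln(m/n)$. In Case ii) the fraction lies strictly between 0 and 1. We have no closed form for $r_c(t)$ or for $\Phi$ beyond the threshold.

The choice of constraint matters greatly. Suppose that $n=o(m)$ and that the exact probabilities of a preassigned set of $o(m)$ symbols are revealed. These probabilities may all be zero, so by (3) the guaranteed saving is $o(n)$. By contrast, $n/4$ well-chosen nats save $n/4-o(n)$ for every source.

## IV. Proofs of Main Theorems

### A. Proof of Theorem 1

**CASE: $m=o(n)$**

Put $t=n/m\to\infty$. It suffices to treat fixed $\rho$. Indeed, we may pass to a subsequence on which $\rho$ converges in $[0,\infty]$. Lemma 2(a) and monotonicity in $b$ absorb changes of $o(m)$ in $b$. If $\rho\to0$, use monotonicity and $g(0+)=0$. If $\rho\to\infty$, then $g(\rho)=\ln\rho+\frac12+o(1)$, and the lower bound follows from (2) and (3). For the upper bound, apply Lemma 2(a) to the cover for a large fixed value of $\rho$.

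We use the coordinates $y=2\sqrt\lambda$ and $v_k=2\sqrt k$. The inequality $k\ln(k/\lambda)-k+\lambda\ge(\sqrt k-\sqrt\lambda)^2$ gives

$$\mathrm{Po}(k;y^2/4)\le\mathrm{Po}(k;k)\,e^{-(v_k-y)^2/4}. \tag{10}$$

For $|v_k-y|\le M$ and $1\le M\le y/2$, Stirling's formula and Taylor expansion give

$$\ln\mathrm{Po}(k;y^2/4)=-\tfrac12\ln(2\pi k)-\tfrac12(v_k-y)^2+O(M^3/y). \tag{11}$$

Recall that a ball of radius $R\sqrt m$ in $\mathbb R^m$ has volume $(R\sqrt{2\pi e})^me^{o(m)}$.

*Lower bound.* Let
$$G=\{y:\ y_i\ge t^{1/4}\text{ for all }i,\ \|y\|^2\le4n\}.$$
This set contains a translate of one orthant of a ball of radius $2\sqrt n-t^{1/4}\sqrt m$. Hence $\mathrm{vol}(G)^{1/m}\ge(1-o(1))\sqrt{2\pi et}$. Associate with $y$ the model $P_i=y_i^2/\|y\|^2$. In any cover by at most $e^b$ families, some $\mathcal S$ contains the models of a compact $E\subseteq G$ with

$$\mathrm{vol}(E)^{1/m}\ge(\rho-o(1))\sqrt{2\pi e}.$$

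Let $C=\{\xi:\|\xi\|_\infty\le\ln t,\ \|\xi\|^2\le(1+\epsilon)m\}$, where $\epsilon\to0$ slowly. Independent standard normal variables conditioned to $[-\ln t,\ln t]$ satisfy $|\|\xi\|^2/m-1|\le\epsilon$ with probability tending to one. On that event their joint density is $(2\pi e)^{-m/2}e^{o(m)}$. Thus $\mathrm{vol}(C)^{1/m}\ge(1-o(1))\sqrt{2\pi e}$, and the Brunn–Minkowski inequality yields

$$\mathrm{vol}(E+\eta C)^{1/m}\ge(\rho+\eta-o(1))\sqrt{2\pi e}.$$

Map $v=y+\eta\xi\in E+\eta C$ to the counts $k_i=\lfloor v_i^2/4\rfloor$. Then $|\mathbf k|\le n+O(\sqrt{nm})$, and the points mapped to $\mathbf k$ have volume at most $\prod_ik_i^{-1/2}$. By (11),

$$\prod_i\mathrm{Po}(k_i;y_i^2/4)\ge(2\pi)^{-m/2}e^{-\eta^2m/2-o(m)}\prod_ik_i^{-1/2}.$$

Summing over the resulting $\mathbf k$ and applying (5), we obtain

$$R_n^*(\mathcal S)\ge m\big[\ln(\rho+\eta)+\tfrac12(1-\eta^2)\big]-o(m)=m\,g(\rho)-o(m).$$

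*Upper bound.* Represent $P\in\mathcal N_0$ by $y_i=2\sqrt{nP_i}$. Fix $0<\epsilon<\min\{1,g(\rho)\}$. Call $y$ exceptional if at least $\epsilon m$ of its coordinates are at most $t^{1/4}$.

Cover the exceptional points by lattice cubes of side $\epsilon$. The Fisher information of $\mathrm{Po}(\cdot\,;y^2/4)$ in $y$ equals 1, so $\sum_k|\partial_y\mathrm{Po}(k;y^2/4)|\le1$. An interval of length $\epsilon$ therefore has $\sum_k\sup_y\mathrm{Po}(k;y^2/4)\le1+\epsilon$. By (4), each cube has redundancy at most $\epsilon m+O(\ln n)$. To count these cubes, weight each lower corner $w$ by $e^{4m-\|w\|^2/t}\ge1$. Their number is at most

$$2^me^{4m}(1+t^{1/4}/\epsilon)^{\epsilon m}(1+\sqrt t/\epsilon)^{(1-\epsilon)m}=o(e^b).$$

Cover the other points by balls of radius $\rho\sqrt m$. Draw the coordinates of a center $u$ independently, with density proportional to $e^{-u_i^2/(8t)}$ for $u_i\ge0$ and to $e^{-u_i^2/\sqrt t}$ for $u_i<0$. The normalizing constant is $(1+o(1))\sqrt{2\pi t}$. Within distance $\rho\sqrt m$ of any $y$, the joint density is at least $(2\pi et)^{-m/2}e^{-o(m)}$. So $y$ is covered with probability at least $e^{-b-o(m)}$, and $e^{b+o(m)}$ balls suffice by Lemma 2(c).

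To bound the redundancy of a ball, set $\theta=\eta/\rho$ and, for real $w$,

$$Z(w)=\sum_k\sup_{y\ge0}\mathrm{Po}(k;y^2/4)e^{-\theta(y-w)^2/2}.$$

By (4), the ball centered at $u$ has redundancy at most

$$\tfrac12\theta\rho^2m+\sum_i\ln Z(u_i)+O(\ln n). \tag{12}$$

The weights $\mathrm{Po}(k;k)$ with $v_k$ in any unit interval have bounded sum. By (10), $Z$ is therefore bounded. Moreover, restricting to $|v_k-w|\le M$ and $|y-w|\le M$ changes $Z(w)$ by an amount that tends to zero as $M\to\infty$, uniformly in $w$. Apply (11) to the restricted sum. Since $v_{k+1}-v_k\sim k^{-1/2}$,

$$\limsup_{w\to\infty}Z(w)\le\int\frac{e^{-\theta v^2/(2+2\theta)}}{\sqrt{2\pi}}\,dv=\sqrt{1+1/\theta}=\frac1\eta.$$

If a ball contains a nonexceptional point, its center has at most $(\epsilon+o(1))m$ coordinates below $t^{1/4}/2$. As $\theta\rho^2=1-\eta^2$, (12) is at most $m[g(\rho)+O(\epsilon)+o(1)]$. Apply Lemma 2(a),(b) and let $\epsilon\to0$.

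**CASE: $m=\Theta(n)$**

*Lower bound.* Work along a subsequence attaining the lower limit of $d_{n,m}(b)/m$. Fix $\Lambda$ with mean $t$ and finite support $\mathcal L\subset(0,\infty)$. Take type classes in $\mathcal L^m$ whose types converge to its law, and associate with a vector $\lambda$ the model $\lambda/\sum_i\lambda_i$. Some family $\mathcal S$ of the cover contains the models of a subset $E$ of the type class with

$$\ln|E|\ge m[H(\Lambda)-r-o(1)]. \tag{13}$$

We first regularize $E$, following the idea of [2]. Fix $\delta>0$. Choose a finite set $\mathcal U$ of positive distributions on $\mathcal L$ such that every distribution on $\mathcal L$ is at most $e^\delta u$ for some $u\in\mathcal U$. For $\lambda\in E$, let $u_i=u_i(\lambda_1^{i-1})$ be such an approximation to the conditional law of the $i$th coordinate under the uniform distribution on $E$. Then

$$\prod_iu_i(\lambda_i)\ge e^{-\delta m}/|E|. \tag{14}$$

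Let $E'$ be a largest subset of $E$ on which the joint type of $(\lambda_i,u_i)_{i\le m}$ is constant. Then $\ln|E'|=\ln|E|-O(\ln m)$. Let $(\tilde\Lambda,\tilde U)$ have this joint type, with conditional law $p(\lambda|u)$. We claim that

$$m[H(\tilde\Lambda|\tilde U)-\delta-o(1)]\le\ln|E'|\le mH(\tilde\Lambda|\tilde U). \tag{15}$$

The left inequality follows from (14), since cross-entropy dominates entropy. For the right one, the sequential probability assignment $\prod_ip(\lambda_i|u_i)$ gives mass $e^{-mH(\tilde\Lambda|\tilde U)}$ to each point of $E'$.

Along a further subsequence, $(\tilde\Lambda,\tilde U)$ converges in law to some $(\Lambda,U)$. By (13) and (15), $I(\Lambda;U)\le r$. Choose a kernel $W(k|\lambda,u)$, with bounded $k$, that is feasible for $V(\Lambda,U)$ and attains it within $\delta$. Let $\tilde K$ be its output on $(\tilde\Lambda,\tilde U)$, and let $q(k|u)$ be the law of $\tilde K$ given $\tilde U$.

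Draw $\Lambda_1^m$ uniformly from $E'$, and then draw $K_i\sim W(\cdot|\Lambda_i,u_i)$ independently. Since the joint type is constant on $E'$, data processing for divergence gives

$$\begin{aligned}mH(\tilde K|\tilde U)-\sum_iH(K_i|\Lambda_1^{i-1})&=\sum_i\mathbf E\,D\big(P_{K_i|\Lambda_1^{i-1}}\,\|\,q(\cdot|u_i)\big)\\&\le\sum_i\mathbf E\,D\big(P_{\Lambda_i|\Lambda_1^{i-1}}\,\|\,p(\cdot|u_i)\big)\\&=mH(\tilde\Lambda|\tilde U)-\ln|E'|\le m(\delta+o(1)).\end{aligned}$$

Also $H(K_1^m)\ge\sum_iH(K_i|K_1^{i-1},\Lambda_1^{i-1})=\sum_iH(K_i|\Lambda_1^{i-1})$. Hence

$$H(K_1^m)+\mathbf E\ln\prod_i\mathrm{Po}(K_i;\Lambda_i)\ge m[V(\Lambda,U)-2\delta-o(1)]. \tag{16}$$

By Chebyshev's inequality, $\sum_iK_i\le n+h$ with probability $1-o(1)$ for some $h=o(n)$. All variables have fixed finite ranges, so conditioning on this event changes the left side of (16) by $o(m)$. Now apply the Gibbs inequality $\ln\sum_{\mathbf k}f(\mathbf k)\ge H(K_1^m)+\mathbf E\ln f(K_1^m)$ to the sum in (5). This gives
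$$R_n^*(\mathcal S)\ge m[V(\Lambda,U)-2\delta-o(1)].$$
As $U$ is feasible in (7), and $\delta$ and $\Lambda$ were arbitrary, the lower bound follows.

*Upper bound.* By Lemma 1 we may take $n=\lfloor tm\rfloor$. Fix $\epsilon>0$. Round each $mP_i$ up to the set $\{\epsilon(1+\epsilon)^j:j\ge0\}$, and rescale to obtain a vector $\lambda$ with sum $tm$. Then $P\le(1+2\epsilon)\lambda/(tm)$. The rounding uses $J=O(\ln m)$ levels, so these vectors form $e^{o(m)}$ permutation classes.

Fix one class, with empirical law $\Lambda$. Choose $U$ with $I(\Lambda;U)\le r$ and $V(\Lambda,U)\le\Phi(t,r)+\epsilon$.

We may assume that $U$ takes at most $J+2$ values. Indeed, the maximization defining $V$ is concave, has finite value, and has the strictly feasible point $K=0$. Lagrange duality gives
$$V(\Lambda,U)=\min_{\theta\ge0}\{\theta t+\mathbf E\,v_\theta(P_{\Lambda|U})\},$$
where $v_\theta(p)$ is the supremum of $H(K)+\mathbf E[\ln\mathrm{Po}(K;\Lambda)-\theta K]$ for $\Lambda\sim p$. Fix a minimizing $\theta$. By Carathéodory's theorem, $J+2$ values of $U$ can be reweighted to preserve the law of $\Lambda$, $H(\Lambda|U)$, and $\mathbf Ev_\theta$. This does not increase $V$.

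Round the joint probabilities of $(\Lambda,U)$ down to multiples of $1/m$, and assign the remaining mass to a new value $*$ of the second variable. This gives a joint type $(\Lambda,U')$ with $U'\in\{U,*\}$ and $\Pr\{U'=*\}\le J(J+2)/m$. Both $H(U|U')$ and $H(U'|U)$ are $o(1)$. Therefore, uniformly over the classes,

$$I(\Lambda;U')\le r+o(1),\qquad V(\Lambda,U')\le\Phi(t,r)+\epsilon+o(1).$$

For a sequence $u$ of type $U'$, let $\mathcal S_u$ consist of the models $\lambda/(tm)$ for which $(\lambda,u)$ has this joint type. By type counting [8], a uniformly random $u$ covers a given $\lambda$ with probability at least $(m+1)^{-J(J+3)}e^{-mI(\Lambda;U')}$. So $e^{mr+o(m)}$ such families cover the class.

Let $K_1^m$ be the counts under the normalized maximum-likelihood distribution of $\mathcal S_u$, and let $\lambda^*$ be a maximizing vector for these counts. By (4),

$$R_n^*(\mathcal S_u)=H(K_1^m)+\sum_i\mathbf E\ln\mathrm{Po}(K_i;\lambda_i^*)+O(\ln n).$$

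For an independent uniform index $T$, the pair $(\lambda_T^*,u_T)$ has the law of $(\Lambda,U')$. Also $\mathbf EK_T\le t$ and $H(K_1^m)\le mH(K_T|u_T)$. Thus $R_n^*(\mathcal S_u)\le mV(\Lambda,U')+O(\ln n)$. Apply Lemma 2(a),(b) and let $\epsilon\to0$.

**CASE: $n=o(m)$**

Throughout, $\gamma=1/s\ge1$. Passing to a subsequence, assume that $b/n\to x\in[0,\infty]$. Note that $\psi$ is 1-Lipschitz.

*Lower bound.* On $[0,1]$, define the measure $\mu_\gamma=(\gamma-1)\,d\lambda+\delta_1$, where $\delta_1$ is a unit mass at 1. Direct integration gives

$$\int\min\{1,a/\lambda\}^\gamma\,d\mu_\gamma=\gamma\min\{a,1\}\qquad(a\ge0), \tag{17}$$

$$\int e^{-\gamma\lambda}d\mu_\gamma=\kappa(s),\qquad\int\lambda e^{-\gamma\lambda}d\mu_\gamma=s\kappa(s). \tag{18}$$

Let $\Omega=\mathcal A\times[0,1]$, and let $\mu$ be the product of the uniform distribution on $\mathcal A$ with $\mu_\gamma$. Write points of $\Omega^N$ as $\omega=(i_j,\lambda_j)_{j\le N}$. For $F\ge0$ on $\Omega^N$ and $I\subseteq\{1,\dots,N\}$, define the weighted projection

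$$w_I(F)=m^{-|I|}\sum_{y\in\mathcal A^I}\sup\Big\{F(\omega)\prod_{j\in I}\lambda_j:\ i_j=y_j\text{ for all }j\in I\Big\}.$$

*Lemma 3:* For bounded upper semicontinuous $F\ge0$,

$$\|F\|_{L^\gamma(\mu^N)}\le\gamma^{sN}\prod_Iw_I(F)^{p_I},\qquad p_I=s^{|I|}(1-s)^{N-|I|}.$$

*Proof:* Let $N=1$, and assume $c:=\sup F=w_\emptyset>0$. Put $a(i)=\sup_\lambda\lambda F(i,\lambda)/c$. Then $F(i,\lambda)\le c\min\{1,a(i)/\lambda\}$, so (17) gives $\int F^\gamma d\mu\le\gamma w_\emptyset^{\gamma-1}w_{\{1\}}$. This is the claim.

For $N>1$, define functions on $\Omega^{N-1}$ by
$$F_0=\sup_{i,\lambda}F(\cdot,i,\lambda),\qquad F_1=\frac1m\sum_i\sup_\lambda\lambda F(\cdot,i,\lambda).$$
They are upper semicontinuous by compactness. The case $N=1$ and Hölder's inequality give $\|F\|_\gamma\le\gamma^s\|F_0\|_\gamma^{1-s}\|F_1\|_\gamma^s$. Since $w_I(F_0)=w_I(F)$ and $w_I(F_1)\le w_{I\cup\{N\}}(F)$, induction completes the proof. □

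If $x<\infty$, let $s$ attain the maximum defining $\psi(x)$. Otherwise let $s=n/b$. In both cases $sb=O(n)$ and $|L(s)|=O(\ln n)$. Set

$$N=\lceil\gamma(n+n^{2/3})\rceil,\qquad n'=sN+2\sqrt{sN},\qquad G=\Big\{\omega:\sum_j\lambda_j\le n'\Big\}.$$

By (18), the probability measure $e^{-\gamma\lambda}\mu_\gamma/\kappa(s)$ has mean $s$, and hence variance at most $s$. Under its $N$-fold product, $|\sum_j\lambda_j-sN|\le2\sqrt{sN}$ with probability at least $3/4$. Therefore

$$\mu^N(G)\ge\tfrac34\,\kappa(s)^Ne^{\gamma(sN-2\sqrt{sN})}. \tag{19}$$

For $\omega\in G$, form a model $P_\omega$ by placing mass $\lambda_j/n'$ on symbol $i_j$ for each $j$ and spreading the remaining mass uniformly. Some family $\mathcal S$ of the cover contains $P_\omega$ for all $\omega$ in a closed set $E\subseteq G$ with $\mu^N(E)\ge e^{-b}\mu^N(G)$.

Let $F$ be the indicator of $E$. Then $w_I(F)\le1$, and $w_I(F)$ is nonincreasing in $I$. For $|I|=n$ we have $\prod_{j\in I}\lambda_j\le(n')^n\prod_{j\in I}P_\omega(i_j)$. It follows that

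$$w_I(F)\le(n'/m)^nD_n(\mathcal S)\qquad\text{whenever }|I|\ge n.$$

By Chebyshev's inequality, $\tau:=\sum_{|I|\ge n}p_I=1-O(n^{-1/3})$. Lemma 3 and (19) now give

$$\tau\ln\big[(n'/m)^nD_n(\mathcal S)\big]\ge s\ln\mu^N(E)+sN\ln s\ge sN\,L(s)-sb-O(\sqrt n).$$

Both $sN$ and $n'$ equal $n+O(n^{2/3})$. Hence

$$R_n^*(\mathcal S)\ge n\ln\frac mn+nL(s)-sb-O(n^{2/3}\ln n).$$

This is the required bound, by (9) when $x=\infty$.

*Upper bound.* Suppose $b\le n^c$ for an integer $c\ge1$. If $m>n^{c+2}$, Lemma 2(d) reduces the problem to the alphabet size $n^{c+1}$ with error $o(n)$. We may thus assume that $\ln m=O(\ln n)$.

Suppose first that $x=\infty$. Draw $Q$ uniformly from the simplex. The family $\{P:\delta P\le Q\}$ has redundancy at most $n\ln(1/\delta)$, and it contains any given $P$ with probability $(1-\delta)^{m-1}$. Taking $\delta=(1-o(1))b/m$ in Lemma 2(b),(c) gives $d_{n,m}(b)\le n\ln(m/b)+o(n)$, which agrees with (9).

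Now let $x<\infty$. The advice will assign a weight $a\in(0,1]$ to each symbol. Define

$$\ell(a,\lambda)=\begin{cases}\max\{0,\ln(\lambda/a)\},&0\le\lambda\le1,\\ \lambda-1+\ln(1/a),&\lambda\ge1,\end{cases}\qquad\beta_a(z)=1+ea(\beta(z)-1).$$

For $0<z<1$, let $q_a$ be the distribution with $q_a(0)=1/\beta_a(z)$ and $q_a(k)=ea\,z^k\mathrm{Po}(k;k)/\beta_a(z)$ for $k\ge1$. We have $\ell\ge0$, and $\lambda^ke^{-\ell(a,\lambda)}\le ea(k/e)^k$ for $k\ge1$. Therefore

$$z^k\mathrm{Po}(k;\lambda)\le q_a(k)\,\beta_a(z)\,e^{\ell(a,\lambda)-\lambda}\qquad\text{for all }k,\lambda. \tag{20}$$

Let $\nu_\gamma$ be the law on $(0,1)$ with $\Pr\{a>u\}=(1-u)e^{-\gamma u}$. Its mean is $s\kappa(s)$.

*Lemma 4:* For each $\lambda\ge0$, the measure $\nu_{\gamma,\lambda}:=e^{\gamma(\lambda-\ell(a,\lambda))}\nu_\gamma$ is a probability measure that depends on $\lambda$ only through $\bar\lambda=\min\{\lambda,1\}$. Under it,

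$$\mathbf Ea\le s\kappa(s)+e^\gamma\lambda,\qquad0\le\mathbf E\ell\le\lambda,\qquad\mathrm{Var}\,\ell\le2\lambda,\qquad|\partial_\gamma\mathbf E\ell|\le\lambda.$$

*Proof:* Since $\lambda-\ell(a,\lambda)=\bar\lambda-\ell(a,\bar\lambda)$, it suffices to consider $0<\lambda\le1$. Differentiation verifies that

$$\int_0^ua^\gamma\,d\nu_\gamma=u^{\gamma+1}e^{-\gamma u},\qquad 0\le u\le1.$$

Hence $\int e^{-\gamma\ell}d\nu_\gamma=(1-\lambda)e^{-\gamma\lambda}+\lambda e^{-\gamma\lambda}=e^{-\gamma\lambda}$. The same identity shows that, under $\nu_{\gamma,\lambda}$ and for $y\ge0$,

$$\Pr\{\ell>y\}=\lambda e^{-y}\exp\{-\gamma[y-\lambda(1-e^{-y})]\}.$$

The bracket lies in $[0,y]$, and integration gives the three bounds on $\ell$. The bound on $\mathbf Ea$ holds because the density relative to $\nu_\gamma$ is at most $e^{\gamma\lambda}\le1+e^\gamma\lambda$. □

Fix an integer $\Gamma$ with $L(1/\Gamma)<\psi(x)$, and restrict $\gamma$ to the multiples of $1/n$ in $[1,\Gamma]$. All estimates below are uniform in $\gamma$ and $P$. Put

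$$A_\gamma=ms\kappa(s)+e^\Gamma n+2\sqrt m=(1+o(1))\,ms\kappa(s).$$

For a weight vector $\mathbf a$ with $\sum_ia_i\le A_\gamma$ and an integer $0\le\sigma\le n$, let

$$\mathcal S(\mathbf a,\sigma)=\Big\{P:\sum_i\ell(a_i,nP_i)\le\sigma+3\sqrt n\Big\}.$$

Take $z=n/A_\gamma\to0$. Then $\sum_i\ln\beta_{a_i}(z)\le A_\gamma(z+O(z^2))=n+o(n)$. Writing $b'=\gamma(n-\sigma)$, we obtain from (4) and (20)

$$R_n^*(\mathcal S(\mathbf a,\sigma))\le n\ln\frac{A_\gamma}n+\sigma+o(n)=n\ln\frac mn+nL(s)-sb'+o(n). \tag{21}$$

For $P\in\mathcal N_0$, let $\sigma_P(\gamma)\in[0,n]$ be the mean of $\sum_i\ell(a_i,nP_i)$ under $\prod_i\nu_{\gamma,nP_i}$. Put $b_P(\gamma)=\gamma(n-\sigma_P(\gamma))$. By Lemma 4 and Chebyshev's inequality, the event

$$\sum_ia_i\le A_\gamma,\qquad\Big|\sum_i\ell(a_i,nP_i)-\sigma_P(\gamma)\Big|\le3\sqrt n$$

has probability at least $1/2$ under this product law. Under $\nu_\gamma^m$, which does not depend on $P$, its probability is therefore at least $\frac12e^{-b_P(\gamma)-3\gamma\sqrt n}$. By Lemma 2(c), all $P\in\mathcal N_0$ with $\lceil\sigma_P(\gamma)\rceil=\sigma$ are covered by $e^{b'+o(n)}$ families satisfying (21). For these models, $b'=b_P(\gamma)+O(1)$.

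It remains to choose $\gamma$. Assign to $P$ the smallest grid value with $b_P(\gamma)\ge b$, or $\Gamma$ if there is none. There are three possibilities.

1. If $b_P(1)\ge b$, then $s=1$. Merging down to $e^b$ families costs $b'-b+o(n)$, which replaces $nL(s)-sb'$ in (21) by $nL(1)-b$.
2. If the first such value exceeds 1, then $b'=b+O(1)$, because $b_P$ is $O(n)$-Lipschitz by Lemma 4.
3. If there is no such value, then $0\le b'\le b$, and $nL(s)-sb'\le nL(1/\Gamma)<n\psi(x)$.

In each case, at most $e^{b+o(n)}$ families of redundancy at most $n\ln(m/n)+n\psi(x)+o(n)$ suffice. There are $O(n^2)$ pairs $(\gamma,\sigma)$, so Lemma 2(a),(b) completes the proof. □

### B. Proof of Theorem 2

*Case i).* By Theorem 1 and (3), $\Delta=m[g(\rho)-\ln\rho-\frac12]+o(m)$. Substituting $\eta\rho=1-\eta^2$ gives the formula. The bracket tends to zero exactly when $\rho\to\infty$, and $(d_{n,m}-b)/m=\ln\rho+\frac12+o(1)$.

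*Case ii).* By Theorem 1 and Lemma 2(a), $\Phi(t,r)$ is nonincreasing in $r$, while $\Phi(t,r)+r$ is nondecreasing. Also $\Phi\ge0$. Hence the set of $r$ with $\Phi(t,r)=\Phi(t,0)-r$ is a compact interval $[0,r_c]$.

To show that $r_c>0$, take $z=z_t$ and $\gamma=1$. Since $\nu_1$ has mean $1/e$, the measure $\nu_*=\beta_a(z)\nu_1/\beta(z)$ is a probability measure. Let

$$j(\lambda)=D(\nu_{1,\lambda}\|\nu_*)=\ln\beta(z)-\mathbf E_{\nu_{1,\lambda}}\big[\ln\beta_a(z)+\ell(a,\lambda)-\lambda\big].$$

Relative to $\nu_1$, the density of $\nu_*$ is nonconstant and bounded away from zero. The density of $\nu_{1,\lambda}$ is constant if $\lambda=0$, and otherwise vanishes as $a\to0$. Thus $j>0$. As $j$ is lower semicontinuous on $[0,1]$ and constant on $[1,\infty)$, we have $j_0:=\inf j>0$.

Given $\Lambda$, draw $a\sim\nu_{1,\Lambda}$. Independently, let $U=a$ with probability $j_0/\mathbf Ej(\Lambda)$, and $U=*$ otherwise. Since $I(\Lambda;a)\le\mathbf Ej(\Lambda)$, we have $I(\Lambda;U)\le j_0$. Put $q_*(k)=z^k\mathrm{Po}(k;k)/\beta(z)$. For every $K$ with $\mathbf EK\le t$, inequality (20) gives

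$$H(K|U)+\mathbf E\ln\mathrm{Po}(K;\Lambda)\le\mathbf E\ln\frac{\mathrm{Po}(K;\Lambda)}{q_U(K)}\le\ln\beta(z)-t\ln z-j_0.$$

To make $U$ finite-valued, round $a$ up to a fine grid. This increases neither the mutual information nor $\ell$, and changes $\ln\beta_a(z)$ arbitrarily little. By (3), $\Phi(t,j_0)\le\Phi(t,0)-j_0$, so $r_c\ge j_0$.

To show that $r_c<\Phi(t,0)$, it suffices to prove that $\Phi(t,r)>0$ for every $r$. Let $\Lambda$ be uniform on more than $e^r$ positive values with mean $t$. Taking $K$ to be Poisson with mean $\Lambda$, as a limit of truncations, gives $V(\Lambda,U)\ge I(K;\Lambda|U)$. Since $H(\Lambda|U)\ge H(\Lambda)-r>0$, the posterior of $\Lambda$ has entropy bounded away from zero with probability bounded away from zero, uniformly in $U$. The mutual information of this channel is continuous in the input law and vanishes only at point masses. Hence $\inf_UV(\Lambda,U)>0$.

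*Case iii).* By Theorem 1 and (3), $\Delta/n\to\psi(x)+x$. With $\gamma=1/s$,

$$\kappa'(s)=(1+\gamma)e^{-\gamma}-1<0,\qquad\kappa''(s)=\gamma^3e^{-\gamma}.$$

Thus $\kappa(s)\ge\kappa(1)=1/e\ge\gamma e^{-\gamma}$, and

$$L''(s)=-\gamma^2+\frac{\gamma^3e^{-\gamma}}{\kappa(s)}-\Big(\frac{\kappa'(s)}{\kappa(s)}\Big)^2<0.$$

Since $L(1)=0$, we have $\psi(x)=-x$ exactly when the maximum in (8) is attained at $s=1$. By concavity, this happens exactly when

$$x\le L'(1)=1+\frac{2/e-1}{1/e}=3-e.\qquad\square$$
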